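\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HT}{\mathcal{H}^2_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathsf{A}}
\newcommand{\q}{\mathbf{q}}

\title{Dynamic Stackelberg Games Can Play Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvarez, Ekren, Kratsios and Yang showed that neural operators can approximate the best response of a strongly convex follower in a dynamic Stackelberg game. We ask the converse question: which operators between spaces of adapted processes can such best responses approximate? The answer is every continuous operator, uniformly on compact sets, and a single game suffices. Its follower has a scalar state and a scalar control, and his problem is linear-quadratic except for one convex term $\ell$. The leader selects the operator by fixing some coordinates of her control. This game is universal if and only if $\ell$ is not quadratic. Universality persists when all gains are bounded by one, up to a short warm-up and an amplification of the response. In contrast, no linear-quadratic game and no deterministic convex game is universal, whatever the dimension of its state.
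\end{abstract}

\section{Introduction}

In a dynamic Stackelberg game the leader commits to an adapted control, and the follower answers by solving a stochastic control problem. The map $U^\star$ from her control to his answer is the \emph{best-response operator}. \citet{AEKY} proved that a H\"older continuous $U^\star$ can be approximated on compact sets by attention-based neural operators. They deduce this from a universal approximation theorem, which applies equally to operators that have nothing to do with games.

One would expect this route to be wasteful, because best responses look very special. By Bellman's principle, what the leader did before time $t$ affects the later response only through the state $X_t\in\R^n$. The same is true of what she would have done in scenarios that have been ruled out by time $t$. A neural operator has no such bottleneck: its output, at every time and in every scenario, may depend nonlinearly on any number of global features of its input. This paper therefore asks:
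\begin{center}
\emph{Which operators can be approximated by the best responses of a strongly convex follower?}
\end{center}

We show that all continuous operators can, already when $n=1$. Fix a convex function $\ell$ with Lipschitz derivative. In the game $\mathcal G_\ell$ the follower chooses a scalar control $v$, which drives the scalar state
\begin{equation}\label{eq:state}
dX_t=b_tv_t\,dt,\qquad X_0=0,
\end{equation}
and he minimizes
\begin{equation}\label{eq:cost}
J_1=\E\int_0^T\Big[\frac{1+r_t}{2}v_t^2-e_tX_tv_t+e_t^2X_t^2+w_t\,\ell(\alpha_tX_t+\beta_t)+\big(\gamma_t-\pi_t\cdot\tanh u_t\big)X_t\Big]dt .
\end{equation}
The leader's control consists of an \emph{input} $u$ and of the coefficients $p=(b,r,e,w,\alpha,\beta,\gamma,\pi)$, with $r,w\ge0$. We call $p$ the \emph{prompt}. Everything is adapted to a Brownian filtration.

Our first main result (Theorem~\ref{thm:main}) says that the operators $u\mapsto U^\star(u,p)$ are dense among all continuous operators if and only if $\ell$ is not quadratic. The prompt depends on the target operator, but not on the input. It can also be built into the coefficients of a Markovian game of fixed dimension, so that the leader supplies only $u$ (Corollary~\ref{cor:markov}).

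Our second main result (Theorem~\ref{thm:obstruction}) shows that the bottleneck is nevertheless real. It prevents every linear-quadratic game, and every deterministic convex game, from approximating a simple delay on all compact sets. The prompt is an infinite-dimensional parameter in those games too. Universality thus needs both a nonlinearity and the leader's ability to randomize, even though \eqref{eq:state} contains no noise. Our third main result (Theorem~\ref{thm:rates}) measures the price of the bottleneck. For $\ell(x)=\frac12(x^+)^2$, prompts bounded by one, and an $m$-dimensional ball of deterministic inputs, accuracy $\eps$ requires in the worst case that the response be amplified by $\eps^{-\Theta(m)}$.

\paragraph{Organization of Paper}
\begin{enumerate}
\item[(i)] Sections~\ref{s:lit} and~\ref{s:prelim} discuss earlier work and fix the setting.
\item[(ii)] Section~\ref{s:main} states the results.
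\item[(iii)] Section~\ref{s:overview} describes the construction and its two supporting lemmas.
\item[(iv)] Section~\ref{s:examples} gives examples.
\end{enumerate}
The obstructions are proved in Appendix~\ref{s:counter}, and everything else in Appendix~\ref{s:proofs}.

\section{Related Literature}\label{s:lit}

\paragraph{Best Responses and Neural Operators}
We use the adapted open-loop formulation of \citet{BCS}. In the linear-quadratic games of \citet{Yong} the response is affine in the leader's control, a structure which \citet{YXW} exploit numerically in a mean-field setting. For nonlinear responses the closest work is \citet{AEKY}. Operators known only to have finite smoothness are expensive to approximate \citep{LS}, so efficient approximation needs further structure; see the surveys of \citet{BFN} and \citet{SWZ}. Our results show that being the best response of a low-dimensional, strongly convex follower is not, on its own, such a structure.

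\paragraph{What Optimizers Can Represent}
Results saying that rationality imposes few restrictions go back to \citet{Son}, \citet{Man} and \citet{Deb} for aggregate excess demand, and to \citet{BM} for optimal growth policies. \citet{BDN} represent continuous feedback laws by parametric convex programs, and \citet{AK} study quadratic programs as network layers. \citet{SM} prove that nonlinear resistive networks, which minimize a convex energy, are universal approximators. These results concern maps of finitely many variables, and the number of agents, states or nodes grows with the dimension or the accuracy. Here the inputs and outputs are stochastic processes and the state stays one-dimensional. We know of no earlier universality theorem for best-response operators. We borrow the word \emph{prompt} from work on transformers, such as \citet{PTB}.

\paragraph{Borrowed Ideas}
The shifted grids in Lemma~\ref{lem:super} come from the superposition theorem of \citet{Kol}. Lemma~\ref{lem:cone} is a version, with sign constraints, of the theorem of \citet{LLPS}, and it uses the duality argument of \citet{Cyb}. Making an energy minimizer behave like a feedforward network by weakening its feedback is an idea found in \citet{XS} and \citet{SM}. Our use of the Borsuk--Ulam theorem follows \citet{DHM}.

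\section*{Notation}
We write $\E_t=\E[\,\cdot\,|\F_t]$ and $x^+=\max\{x,0\}$. The function $\tanh$ acts coordinatewise. The norms of $L^2(\Omega)$ and $L^\infty(\Omega)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. \emph{Quadratic} means polynomial of degree at most two.

\section{Preliminaries}\label{s:prelim}

\subsection{Predictable Processes}
Let $(\F_t)_{0\le t\le T}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$. The Hilbert space $\HT(\R^k)$ consists of the predictable $\R^k$-valued processes with $\|u\|^2=\E\int_0^T|u_t|^2dt<\infty$. We omit $\R^k$ when $k=1$. A \emph{step process} has the form $\sum_{j<K}V_j\one_{(t_j,t_{j+1}]}$, where $0<t_0<\dots<t_K<T$ and each $V_j$ is $\F_{t_j}$-measurable with finitely many values. Step processes are dense.

The filtration is right-continuous and $\F_0$ is trivial. Since conditional expectations are contractions, for each $t<T$ we have
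\begin{equation}\label{eq:rc}
\E_{t+s}\xi\to\E_t\xi\quad\text{as }s\downarrow0
\end{equation}
in $L^1$ uniformly on compact subsets of $L^1$, and likewise in $L^2$. Here $\E_0=\E$.

\subsection{The Dynamic Stackelberg Game}
Given a leader's control $a$ with values in a closed action set, the follower chooses $v\in\HT(\R^{d_1})$ to minimize
\[
J_1(v)=\E\Big[\int_0^TL(X_t,a_t,v_t)\,dt+g(X_T)\Big],\qquad dX_t=f(X_t,a_t,v_t)\,dt+\sigma(X_t,a_t,v_t)\,dW_t ,
\]
where $X_0\in\R^n$ is fixed.

\begin{definition}[Convex Game]\label{def:convex}
The game is \emph{convex} if the following hold.
\begin{enumerate}
\item[(i)] $f$ and $\sigma$ are affine in $(x,v)$, with coefficients continuous in $a$.
\item[(ii)] $g$ and $(x,v)\mapsto L(x,a,v)-\frac\kappa2|v|^2$ are convex, for some $\kappa>0$.
\item[(iii)] $L$ and $\nabla_{x,v}L$ are continuous, and $\nabla g$ and $\nabla_{x,v}L$ are Lipschitz in $(x,v)$, locally uniformly in $a$.
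\end{enumerate}
It is \emph{linear-quadratic} if, in addition, $L$ and $g$ are quadratic in $(x,v)$. The dependence on $a$ may still be nonlinear.
\end{definition}

Conditions (i) and (ii) give the convexity of the Hamiltonian required in \citet[Proposition~13]{AEKY}. We use (iii) in place of their global Lipschitz condition on the costs, which a strongly convex cost cannot satisfy on an unbounded action space.

For bounded $a$, the functional $J_1$ is differentiable and $\kappa$-strongly convex. It therefore has a unique minimizer $U^\star(a)$, and
\begin{equation}\label{eq:residual}
\|U^\star(a)-v\|\le\kappa^{-1}\|\nabla J_1(v)\|\qquad\text{for every }v.
\end{equation}

\subsection{Prompts}
Throughout, $\ell:\R\to\R$ is convex and differentiable, and $\ell'$ is Lipschitz.

\begin{definition}[Prompt]
A \emph{prompt} for $\mathcal G_\ell$ is a bounded predictable process $p=(b,r,e,w,\alpha,\beta,\gamma,\pi)$ with values in $\R^7\times\R^{d_0}$ and with $r,w\ge0$. It is a \emph{unit prompt} if $r=0$ and $|b|,|e|,w,|\alpha|,|\gamma|,|\pi|\le1$.
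\end{definition}

Since $\frac12v^2-exv+e^2x^2=\frac14v^2+(\frac12v-ex)^2$, the game $\mathcal G_\ell$ is convex with $\kappa=\frac12$. The input enters through $\tanh$, so $U^\star(u,p)$ is defined, and \eqref{eq:residual} holds, for every $u\in\HT(\R^{d_0})$. Differentiating \eqref{eq:cost} and using Fubini's theorem gives
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla J_1(v)_t&=(1+r_t)v_t-e_tX_t+b_t\,\E_t\int_t^T\lambda_s\,ds,\\
\lambda&=-ev+2e^2X+w\alpha\,\ell'(\alpha X+\beta)+\gamma-\pi\cdot\tanh u .
\end{aligned}
\end{equation}
Together with \eqref{eq:residual}, this yields
\begin{equation}\label{eq:lip}
\|U^\star(u,p)-U^\star(\tilde u,p)\|\le2T\,\sup|b|\,\sup|\pi|\;\|u-\tilde u\|.
\end{equation}
So the H\"older hypothesis of \citet[Assumption~4]{AEKY} holds on $\K\times\{p\}$ for every compact $\K$.

\section{Main Results}\label{s:main}

\begin{theorem}[One Scalar Follower Is Universal]\label{thm:main}
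The following are equivalent.
\begin{enumerate}
\item[(i)] The function $\ell$ is not quadratic.
\item[(ii)] For every compact $\K\subset\HT(\R^{d_0})$, every continuous $F:\K\to\HT$ and every $\eps>0$, there is a prompt $p$ such that
\[
\sup_{u\in\K}\|U^\star(u,p)-F(u)\|\le\eps .
\]
\item[(iii)] For all such $\K$, $F$ and $\eps$, there are a unit prompt $p$, an amplification $c>0$ and a warm-up time $0<\tau\le\min\{\eps,T/2\}$ such that
\begin{equation}\label{eq:amplified}
\sup_{u\in\K}\big\|c\,\one_{(\tau,T]}U^\star(u,p)-F(u)\big\|\le\eps .
\end{equation}
\end{enumerate}
\end{theorem}

Statement (iii) shows that universality does not come from large coefficients. The factor $c$ cannot be removed, because unit prompts give $2T$-Lipschitz responses by \eqref{eq:lip}. Targets with values in $\HT(\R^{d_1})$ are handled by running $d_1$ copies of the game side by side.

\subsection{Consequences for Games and for Neural Operators}
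The prompt can be generated by a fixed number of uncontrolled state variables.

\begin{corollary}[Universality Without a Prompt]\label{cor:markov}
If $\ell$ is not quadratic, the prompt in Theorem~\ref{thm:main}(ii) can be taken of the form
\[
p_t=P(t,\Xi_t),\qquad \Xi_t=\int_0^t\chi(s,W_s)\,ds\in\R,
\]
with $P$ and $\chi$ bounded and Lipschitz. Hence every continuous $F:\K\to\HT$ is a uniform limit of best-response operators of Markovian games in which the leader chooses only $u$, the state is $(t,W_t,\Xi_t,X_t)\in\R^{d+3}$, and $J_1$ is $\frac12$-strongly convex in $v$.
\end{corollary}

The costs of these games need not be convex in the uncontrolled coordinates.

\begin{corollary}[Playing One Game Requires Universality]\label{cor:hard}
Let $\ell$ be non-quadratic and let $\K$ be compact.
\begin{enumerate}
\item[(i)] If a family of maps $\K\to\HT$ uniformly approximates $U^\star(\cdot,p)$ for every prompt $p$, then it uniformly approximates every continuous map $\K\to\HT$.
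\item[(ii)] Give the leader the cost $J_0(v)=\E\int_0^T|v_t|\,dt$. Then every continuous $\phi:\K\to[0,\infty)$ is a uniform limit of her effective costs $u\mapsto J_0(U^\star(u,p))$.
\end{enumerate}
\end{corollary}

By (i), the passage through universal approximation in \citet{AEKY} loses nothing at the qualitative level.

\subsection{The Ingredients Are Necessary}
Consider any convex game with state in $\R^n$. Split the leader's control as $a=(u,p)$, with $u$ scalar and $p$ bounded and predictable. Our test operator is the delay
\[
(Su)_t=u_{t-T/2}\,\one_{(T/2,T]}(t).
\]

\begin{theorem}[Obstructions in Every Dimension]\label{thm:obstruction}
Let $\K$ be a uniformly bounded set of deterministic inputs supported in $[0,T/2]$. For any $p$ and any readout vector $c\in\R^{d_1}$, put
\[
\mathrm{err}=\sup_{u\in\K}\big\|\one_{(T/2,T]}\,c\cdot U^\star(u,p)-Su\big\|.
\]
\begin{enumerate}
\item[(i)] \textbf{Nonlinearity.} If the game is linear-quadratic and $\K$ contains $m$ orthonormal elements, then $\mathrm{err}^2\ge1-(n+1)/m$.
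\item[(ii)] \textbf{Randomness.} If $\sigma=0$, the process $p$ is deterministic, and $\K$ contains the unit sphere of an $(n+1)$-dimensional space, then $\mathrm{err}\ge1$.
\item[(iii)] \textbf{Compactness.} If $\mathrm{err}\le\eps$, then a subset of $\K$ with mutual distances greater than $8\eps$ has at most $2(1+C|c|/\eps)^n$ elements. The constant $C$ depends only on the game and on a bound for the leader's actions.
\end{enumerate}
\end{theorem}

In (ii), the follower does no better on the sphere than the zero operator. By (iii), if best responses of convex games approximate $S$ uniformly on $\K$, then $\K$ is relatively compact.

\subsection{Rates on Finite-Dimensional Sets of Inputs}

\begin{theorem}[The Price of a Scalar State]\label{thm:rates}
Let $\ell(x)=\frac12(x^+)^2$. Let $\K$ be the unit ball of an $m$-dimensional space of bounded deterministic inputs, and let $F$ be a Lipschitz map from $\K$ into a finite-dimensional space of deterministic step functions. For all small $\eps$, Theorem~\ref{thm:main}(iii) holds with a unit prompt satisfying $|\beta|\le1$ and with
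\[
c\le C\eps^{-6m-35}.
\]
For every $m$ there are such $\K$ and $F$ for which every such prompt needs $c\ge C^{-1}\eps^{1-m}$. The constant $C$ does not depend on $\eps$.
\end{theorem}

\section{Overview of Proof for Theorem~\ref{thm:main}}\label{s:overview}

We first identify the marginal costs that the leader can impose. A \emph{tariff} is a finite sum
\[
h(x)=\bar\gamma+\sum_l\bar w_l\,\bar\alpha_l\,\ell'(\bar\alpha_lx+\bar\beta_l),\qquad \bar w_l\ge0,\quad|\bar\alpha_l|\le1 .
\]
Convexity makes every tariff nondecreasing. Up to a linear term, however, tariffs are arbitrary.

\begin{lemma}[Tariffs Are Dense Modulo Linear Functions]\label{lem:cone}
Let $\ell$ be non-quadratic, let $\psi$ be continuous on a compact interval $I$, and let $\eps>0$. There are a tariff $h$ and $B\in\R$ such that $|h(x)-Bx-\psi(x)|\le\eps$ on $I$.
\end{lemma}

Next, the target has to pass through one real number. A single continuous scalar code cannot carry it, by the Borsuk--Ulam theorem. A randomly chosen code can, because it is allowed to fail with small probability.

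\begin{lemma}[Randomized Superposition]\label{lem:super}
Let $\K$, $F$ and $\eps$ be as in Theorem~\ref{thm:main}. There are step processes $s_1,\dots,s_m\in\HT(\R^{d_0})$ with $\sum_i|s_i|\le\frac12$, bounded Lipschitz functions $\psi_{q,i}:\R\to\R$ for $1\le q\le Q$ and $1\le i\le m$, and finitely many step processes $V^k\in\HT$ indexed by integers $k$, with the following property. If
\[
y_i(u)=\E\int_0^Ts_{i,t}\cdot\tanh u_t\,dt,\qquad z_q(u)=\sum_{i=1}^m\psi_{q,i}(y_i(u)),\qquad\Phi(z)=\sum_k(1-|z-k|)^+V^k,
\]
then
\[
\sup_{u\in\K}\ \frac1Q\sum_{q=1}^Q\|\Phi(z_q(u))-F(u)\|^2\le\eps^2 .
\]
\end{lemma}

The leader makes the follower evaluate this formula by running two lotteries on early Brownian increments. The first lottery selects $q$, after which the follower may move his state.

The second lottery sends him, with small probability, to one of $m$ \emph{measurement branches}. In branch $i$ he may move again. He then receives a linear reward with expected slope $y_i(u)$ and pays a weak tariff, so the marginal value of his state there is a slightly nonlinear function of $y_i(u)$. One further branch cancels the linear parts.

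Since he averages over the branches before knowing which will occur, his first move is nearly proportional to $z_q(u)$. With high probability none of them occurs. The state then carries the code into the \emph{output branch}, where much weaker tariffs make his control nearly proportional to $\Phi(z_q(u))$. The input is thus measured entirely in scenarios that rarely happen.

\section{Examples of Universal Games and of Their Targets}\label{s:examples}

\begin{example}[Costs]
Theorem~\ref{thm:main} applies to the shortfall penalty $\frac12(x^+)^2$, to the smoothed call payoff $\log(1+\exp x)$ and to the Huber loss. Their derivatives are the ReLU, logistic and clipping activations.
\end{example}

\begin{example}[Targets]
For $d_0=1$, the target may be the mean $F(u)_t=\E u_t$, its time reversal $F(u)_t=\E u_{T-t}$, or $F(u)_t=\sin(\|u\|)\,W^1_t$. It may be any scalar-valued attentional neural operator of \citet[Definition~6]{AEKY}. It may also be a coordinate of the best response of any other game, of any dimension, provided that response is continuous.
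\end{example}

\section{Conclusion}
On compact sets of adapted controls, the best responses of one strongly convex follower with a scalar state have the same closure as the neural operators. The finite dimension of the state restricts linear-quadratic and deterministic followers. Once the follower has a non-quadratic cost and the leader can randomize, it affects only the size of the gains that are needed.

\subsection*{Future Research}
We have described the closure of the set of best responses, and not the set itself. Theorem~\ref{thm:rates} determines the exponent of the amplification only up to a constant factor, and only for deterministic inputs. Rates for random inputs would require a quantitative form of \eqref{eq:rc} on $\K$.

\appendix

\section{Counterexamples: Proof of Theorem~\ref{thm:obstruction}}\label{s:counter}

\paragraph{The Continuation Map}
After time $T/2$ the leader's control is $(0,p)$, for every $u\in\K$. For $\xi\in L^2(\F_{T/2};\R^n)$, let $\Lambda\xi$ be the optimal control on $(T/2,T]$ for the follower started at $X_{T/2}=\xi$. By uniqueness of minimizers,
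\[
U^\star(u,p)=\Lambda X^u\quad\text{on }(T/2,T],
\]
where $X^u$ is the optimal state at time $T/2$.

The gradient in $v$ of the continuation cost is Lipschitz in $\xi$. Hence \eqref{eq:residual}, applied to the continuation problem, shows that $\Lambda$ is $C_1$-Lipschitz. Taking $v=0$ in \eqref{eq:residual} bounds $U^\star$, so $\|X^u\|_2\le C_2$. The constants $C_1,C_2>0$ depend only on the game and on a bound for the leader's actions.

The map $\Lambda$ is also \emph{local}: if $\xi=\tilde\xi$ on $A\in\F_{T/2}$, then $\Lambda\xi=\Lambda\tilde\xi$ on $A$. Indeed, the costs incurred on $A$ and on its complement are minimized separately.

\paragraph{Proof of (i)}
The continuation cost is quadratic in $(\xi,v)$, so $\Lambda$ is affine. For constant $\xi$ we may therefore write $c\cdot\Lambda\xi=\phi_0+\sum_{i=1}^n\xi_i\phi_i$ with fixed processes $\phi_i$. Locality extends this identity to finitely valued $\xi$, and continuity extends it to all $\xi$.

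Let $u_1,\dots,u_m\in\K$ be orthonormal. For almost every $\omega$, the $m$ paths $(c\cdot\Lambda X^{u_j})(\omega)$ lie in the span $E(\omega)\subset L^2(T/2,T)$ of $\phi_0(\omega),\dots,\phi_n(\omega)$. The $Su_j$ are orthonormal, so Bessel's inequality gives
\[
\sum_{j=1}^m\operatorname{dist}(Su_j,E(\omega))^2\ge m-(n+1).
\]
Taking expectations yields $m\,\mathrm{err}^2\ge m-(n+1)$.

\paragraph{Proof of (ii)}
By Jensen's inequality, replacing $v_t$ by $\E v_t$ does not increase the cost. The best response, and hence $X^u$, is therefore deterministic. On the sphere, convergence in $L^2$ implies convergence in $L^\infty$. By dominated convergence, $\nabla J_1(v)$ is then continuous in $u$ for each fixed $v$, and by \eqref{eq:residual} the map $u\mapsto X^u\in\R^n$ is continuous.

The Borsuk--Ulam theorem gives a point $u$ of the sphere with $X^u=X^{-u}$. The responses to $u$ and $-u$ agree after $T/2$, whereas $\|Su-S(-u)\|=2$. Hence $\mathrm{err}\ge1$.

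\paragraph{Proof of (iii)}
The case $c=0$ is trivial. Otherwise let $\mathcal N$ be an $\eps/(C_1|c|)$-net of the ball of radius $2C_2$ in $\R^n$, with $\#\mathcal N\le(1+4C_1C_2|c|/\eps)^n$. The event $\{|X^u|\le2C_2\}$ has probability at least $3/4$. Round $X^u$ to a nearest point of $\mathcal N$ on this event, leave it unchanged elsewhere, and call the result $\hat X^u$. Then $\|c\cdot\Lambda\hat X^u-Su\|\le2\eps$.

By Chebyshev's inequality and locality, with probability at least $1/2$ the function $Su$ is within $4\eps$, in $L^2(T/2,T)$, of one of the paths $(c\cdot\Lambda x)(\omega)$ with $x\in\mathcal N$. If $u_1,\dots,u_M\in\K$ have mutual distances greater than $8\eps$, each of these paths is that close to at most one $Su_j$. Taking expectations gives $M/2\le\#\mathcal N$. \qed

\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{lem:cone}}
The functions $h(x)-Bx$ form a convex cone in $C(I)$ that contains all affine functions. Suppose it is not dense. By the Hahn--Banach theorem, some nonzero finite signed measure $\mu$ on $I$ annihilates the affine functions and satisfies
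\[
\alpha\int\ell'(\alpha x+\beta)\,\mu(dx)\ge0\qquad(|\alpha|\le1,\ \beta\in\R).
\]
By the Weierstrass theorem there is a least $k$ with $\mu_k=\int x^k\mu(dx)\ne0$, and $k\ge2$.

Let $\varphi$ be the convolution of $\ell'$ with a smooth, compactly supported probability density. Since $\ell'$ is Lipschitz, $\varphi^{(j)}$ is bounded for every $j\ge1$. Averaging the inequality over $\beta$ and expanding at $\alpha=0$ gives
\[
0\le\alpha\int\varphi(\alpha x+\beta)\,\mu(dx)=\frac{\mu_k}{k!}\varphi^{(k)}(\beta)\,\alpha^{k+1}+O(|\alpha|^{k+2}).
\]
If $k=2$, using both signs of $\alpha$ gives $\varphi''\equiv0$. If $k\ge3$, letting $\alpha\downarrow0$ shows that $\mu_k\varphi^{(k-2)}$ is convex. It is also bounded on $\R$, hence constant, so $\varphi$ is a polynomial with bounded derivative.

In both cases $\varphi$ is affine. Letting the density concentrate at $0$, we find that $\ell'$ is affine, a contradiction. \qed

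\subsection{Proof of Lemma~\ref{lem:super}}
Choose step processes $(s_i)_{i\ge1}$ with dense linear span and $\sum_i\sup|s_i|\le\frac12$. The functions $y_i$ are continuous and take values in $[-R,R]$, where $R=T\sqrt{d_0}$. They separate points because $\tanh$ is injective. The set of pairs in $\K^2$ with $\|F(u)-F(\tilde u)\|\ge\eps/4$ is compact, so there are $m$ and $\Delta>0$ such that, on $\K$,
\begin{equation}\label{eq:mesh}
\max_{i\le m}|y_i(u)-y_i(\tilde u)|\le\Delta\quad\Longrightarrow\quad\|F(u)-F(\tilde u)\|\le\eps/4 .
\end{equation}

Let $Q\ge2$. For $1\le q\le Q$, remove from $\R$ the open gaps
\[
\big(\Delta(l+\tfrac{q-1}Q),\ \Delta(l+\tfrac qQ)\big),\qquad l\in\mathbb Z.
\]
What remains is a union of disjoint closed intervals of length less than $\Delta$. Call a product of $m$ such intervals a \emph{$q$-cell}. A real number lies in a gap for at most one $q$. Hence $y(u)=(y_i(u))_{i\le m}$ lies in a $q$-cell for all but at most $m$ values of $q$.

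For each $q$, at most $N=\lceil2R/\Delta\rceil+2$ of the intervals meet $[-R,R]$. Number them $0,1,\dots$ from the left. On interval number $l$, let $\psi_{q,i}$ equal $N^{i-1}l$, plus $qN^m$ when $i=1$. Extend it linearly across the gaps and by constants beyond the numbered intervals. When $y(u)$ lies in a $q$-cell, $z_q(u)$ is then an integer that determines both $q$ and the cell.

For each integer $k$ obtained in this way, pick $u^k\in\K$ with $y(u^k)$ in the corresponding cell, and a step process $V^k$ with $\|V^k-F(u^k)\|\le\eps/4$. By \eqref{eq:mesh}, $\|\Phi(z_q(u))-F(u)\|\le\eps/2$ whenever $y(u)$ lies in a $q$-cell.

The weights $(1-|z-k|)^+$ sum to at most one. So $\|\Phi(z)\|\le M+\eps/4$ for every $z$, where $M=\sup_\K\|F\|$. The average in the lemma is therefore at most
\[
\eps^2/4+m(2M+\eps)^2/Q,
\]
which is at most $\eps^2$ for large $Q$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
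If $\ell$ is quadratic, then $\mathcal G_\ell$ is linear-quadratic with $n=1$. Theorem~\ref{thm:obstruction}(i), with $m=3$ and inputs in the first coordinate, shows that (ii) and (iii) both fail.

Assume now that $\ell$ is not quadratic. We prove (iii) with $7\eps$ on the right of \eqref{eq:amplified}, which suffices, and then deduce (ii).

Take the objects of Lemma~\ref{lem:super}. Choose $0<t_0<\dots<t_K<T$ so that every $s_i$ vanishes on $[0,t_0]$ and
\[
\Phi(z)=\sum_{j<K}\Phi_j(z)\one_{(t_j,t_{j+1}]},
\]
where $\Phi_j$ is an $\F_{t_j}$-measurable choice among finitely many functions. Put $\Phi_K=0$. If $M_0\ge1$ bounds all the $|V^k|$, then each $\Phi_j$ is bounded by $M_0$ and is $2M_0$-Lipschitz. Define
\[
\xi_i=\int_0^Ts_{i,t}\cdot\tanh u_t\,dt .
\]
Then $|\xi_i|\le R$ and $\E\xi_i=y_i(u)$, and $u\mapsto\xi_i$ is continuous into $L^2$. Below, $C$ depends only on $T$, $d_0$, $m$ and $\ell$. All estimates are uniform in $u\in\K$.

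The \emph{size} of a tariff is $[h]=|\bar\gamma|+\sum_l\bar w_l(1+|\bar\beta_l|)$. The value $|h(0)|$ and the Lipschitz constant of $h$ are at most $C[h]$. To \emph{charge $h$ at intensity $\eta$} on a time interval $O$, split $O$ into pieces with lengths proportional to the $\bar w_l$, and on the $l$-th piece set
\[
\alpha=\bar\alpha_l,\qquad\beta=\bar\beta_l,\qquad w=\frac{\eta}{|O|}\sum_{l'}\bar w_{l'},\qquad\gamma=\frac{\eta\bar\gamma}{|O|}.
\]
If all the $\bar w_l$ vanish, only $\gamma$ is used. For every $x$ we then have
\begin{equation}\label{eq:charge}
\int_O\big(w\alpha\,\ell'(\alpha x+\beta)+\gamma\big)\,dt=\eta\,h(x).
\end{equation}

\paragraph{Step 1 - The First Lottery}
Let $0<4\delta\le\min\{t_0,\eps,T/2\}$. Let $\q$ be a function of $W_\delta$ that is uniformly distributed on $\{1,\dots,Q\}$. Put
\[
I_1=(\delta,2\delta],\qquad I_2=(3\delta,4\delta],\qquad\A_j\xi=\frac1\delta\int_{I_j}\E_t\xi\,dt .
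\]
The operators $\A_j$ have norm one on $L^2$ and on $L^\infty$. They commute with multiplication by bounded $\F_\delta$-measurable variables, and $\A_1\A_2=\A_1$. Define
\[
\zeta=\A_1\Big[\sum_{i=1}^m\psi_{\q,i}(\A_2\xi_i)\Big].
\]
As $\delta\downarrow0$, \eqref{eq:rc} gives $\A_2\xi_i\to y_i(u)$ in $L^2$. The $\psi_{q,i}$ are Lipschitz and $\A_1z_\q(u)=z_\q(u)$, so $\|\zeta-z_\q(u)\|_2\to0$.

The variables $\mathcal E_q=\int_0^T|\Phi(z_q(u))_t-F(u)_t|^2dt$ range over a compact subset of $L^1$. By \eqref{eq:rc} again,
\[
\|\Phi(z_\q(u))-F(u)\|^2=\sum_q\E\big[\one_{\{\q=q\}}\E_\delta\mathcal E_q\big]\longrightarrow\frac1Q\sum_q\E\,\mathcal E_q\le\eps^2 .
\]
We can therefore fix $\delta$ so that
\begin{equation}\label{eq:step1}
\|\Phi(\zeta)-F(u)\|\le2\eps .
\end{equation}

\paragraph{Step 2 - The Measurement Branches}
Fix $\rho>0$ with $(m+1)\rho<1$ and $(m+1)\rho\,TM_0^2\le\eps^2$. Given $\eps_1>0$, Lemma~\ref{lem:cone} provides tariffs $h_{q,i}$ and numbers $B_{q,i}$ with
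\begin{equation}\label{eq:enc}
|B_{q,i}\,x-h_{q,i}(x)-\psi_{q,i}(x/\delta)|\le\eps_1\qquad(|x|\le\delta R).
\end{equation}
Let $M_1\ge1$ bound all the $[h_{q,i}]$ and $|B_{q,i}|$. Write $h_i=h_{\q,i}$ and $B_i=B_{\q,i}$. For $\eta>0$, put $\theta=\eta\rho\delta$ and consider the system
\begin{equation}\label{eq:system}
z=\theta\,\A_1\Big[\sum_{i=1}^m\big(\delta B_i\xi_i-h_i(x_i)\big)\Big],\qquad x_i=z+\delta\,\A_2\big[\xi_i-\eta h_i(x_i)\big]\quad(1\le i\le m).
\end{equation}
Substituting for $z$ gives a fixed-point equation for $(x_i)$. Its right side is $C\eta M_1$-Lipschitz on both $(L^\infty)^m$ and $(L^2)^m$. It moves the point $(\delta\A_2\xi_i)_i$ by at most $C\eta M_1$ in $L^\infty$.

So if $\eta M_1$ is below a threshold depending only on $C$, the system has a unique solution. This solution is continuous in $u$ with values in $L^2$, and
\[
\|x_i-\delta\A_2\xi_i\|_\infty\le C\eta M_1,\qquad\|z\|_\infty\le C\eta M_1\le1 .
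\]
Since $\A_1[B_i\xi_i]=\A_1[B_i\A_2\xi_i]$, the estimate \eqref{eq:enc} at $x=\delta\A_2\xi_i$ gives
\begin{equation}\label{eq:code}
\|z/\theta-\zeta\|_\infty\le m\eps_1+C\eta M_1^2 .
\end{equation}
Fix $\eps_1$, and then $\eta$, so small that \eqref{eq:step1} and \eqref{eq:code} imply
\begin{equation}\label{eq:step2}
\|\Phi(z/\theta)-F(u)\|\le3\eps .
\end{equation}

The cancelling branch is defined by
\[
s_0=-\sum_{i=1}^m(1-\eta\delta B_i)s_i,\qquad\xi_0=\int_0^Ts_{0,t}\cdot\tanh u_t\,dt .
\]
The process $s_0$ is predictable, and $|s_0|\le1$ because $\eta M_1$ is small. Moreover $\sum_{i=0}^m\xi_i=\eta\delta\sum_{i=1}^mB_i\xi_i$. With $G_0=\xi_0$ and $G_i=\xi_i-\eta h_i(x_i)$ for $i\ge1$, the system \eqref{eq:system} becomes
\begin{equation}\label{eq:system2}
z=\int_{I_1}\rho\sum_{i=0}^m\E_tG_i\,dt,\qquad x_i=z+\int_{I_2}\E_tG_i\,dt\quad(1\le i\le m).
\end{equation}
The $G_i$ range over a compact subset of $L^2$, and they do not depend on any choice made below.

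\paragraph{Step 3 - The Output Branch}
For $0\le j<K$, apply Lemma~\ref{lem:cone} to each of the finitely many possible functions $\Phi_{j+1}-\Phi_j$. This gives an $\F_{t_{j+1}}$-measurable, finitely valued choice of a tariff $H_j$ and a number $D_j$ with
\[
\big|H_j(x)-D_jx-(\Phi_{j+1}-\Phi_j)(x/\theta)\big|\le\frac{\eps}{K\sqrt T}\qquad(|x|\le1).
\]
Let $M_2\ge1$ bound $\sum_j([H_j]+|D_j|)$.

Put $O_j=(t_{j+1},t_{j+1}+\varsigma]$. Here $\varsigma\in(0,1]$ is smaller than $T-t_K$ and than every $t_{j+1}-t_j$, and satisfies $K\varsigma M_0^2\le\eps^2$. Let $\mathcal T=(t_0,t_K]\setminus\bigcup_jO_j$. For $t\in\mathcal T\cap(t_j,t_{j+1}]$, the windows that lie after $t$ are exactly $O_j,\dots,O_{K-1}$. For such $t$ define
\[
\bar e_t=\E_t\sum_{l\ge j}D_l,\qquad\Gamma_t=\bar e_tz-\E_t\sum_{l\ge j}H_l(z),
\]
and set $\bar e=\Gamma=0$ outside $\mathcal T$.

The variable $z$ is $\F_{2\delta}$-measurable with $|z|\le1$, and $\sum_{l\ge j}(\Phi_l-\Phi_{l+1})=\Phi_j$. Hence
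\begin{equation}\label{eq:step3}
|\Gamma_t-\Phi(z/\theta)_t|\le\eps/\sqrt T\qquad(t\in\mathcal T).
\end{equation}

\paragraph{Step 4 - The Prompt}
Let $0<\delta'<\delta$ and $0<\nu\le\varsigma/M_2$. The second lottery $\iota$ is a function of $W_{2\delta+\delta'}-W_{2\delta}$. It takes each of the values $0,\dots,m$ with probability $\rho$, and the value $*$ otherwise. All coordinates of $p$ are zero, with the following exceptions.
\begin{itemize}
\item On $I_1$, set $b=1$.
\item On $\{\iota=i\}$, set $b=1$ on $I_2$ and $\pi=s_i$ on $(4\delta,T]$. If $i\ge1$, also charge $h_i$ at intensity $\eta$ on $(4\delta,T]$.
\item On $\{\iota=*\}$, set $b=1$ and $e=\nu\bar e$ on $\mathcal T$. Charge each $H_j$ at intensity $\nu$ on $O_j$.
\end{itemize}
This process is bounded and predictable, and it does not depend on $u$. It is a unit prompt because $\eta M_1$ is small and $\nu M_2\le\varsigma$.

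\paragraph{Step 5 - The Follower Computes the Code}
Consider the control
\[
\bar v_t=\one_{I_1}(t)\,\rho\sum_{i=0}^m\E_tG_i+\one_{I_2}(t)\sum_{i=0}^m\one_{\{\iota=i\}}\E_tG_i .
\]
By \eqref{eq:system2}, its state is constant after time $4\delta$. It equals $x_i$ on $\{\iota=i\}$ for $i\ge1$, and it equals $z$ on $\{\iota=*\}$.

Let $\bar\lambda$ be the corresponding process in \eqref{eq:grad}. It vanishes on $[0,4\delta]$. By \eqref{eq:charge} and the definition of $M_2$,
\[
\int_{4\delta}^T\bar\lambda_s\,ds=-G_i\ \text{ on }\{\iota=i\},\qquad\int_{4\delta}^T|\bar\lambda_s|\,ds\le C\nu M_2\ \text{ on }\{\iota=*\}.
\]
We now evaluate $\nabla J_1(\bar v)$. It vanishes on $I_2$, where $\iota$ is already known. It also vanishes wherever $b=e=0$. On $\mathcal T\times\{\iota=*\}$ it is bounded by $C\nu M_2$. For $t\in I_1$ it differs by at most $C\nu M_2$ from
\[
\sum_{i=0}^m\E_t\big[(\rho-\one_{\{\iota=i\}})G_i\big]=\sum_{i=0}^m\E_t\big[(\rho-\one_{\{\iota=i\}})(\E_{2\delta+\delta'}G_i-\E_{2\delta}G_i)\big].
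\]
The equality holds because $\iota$ is $\F_{2\delta+\delta'}$-measurable and independent of $\F_{2\delta}$. By \eqref{eq:rc},
\[
\varpi(\delta')=\sup_{u\in\K}\sum_{i=0}^m\|\E_{2\delta+\delta'}G_i-\E_{2\delta}G_i\|_2\longrightarrow0\qquad\text{as }\delta'\downarrow0 .
\]
Let $v^\star=U^\star(u,p)$ and let $X^\star$ be its state. From \eqref{eq:residual} and \eqref{eq:state} we obtain
\begin{equation}\label{eq:step5}
\|v^\star-\bar v\|+\Big\|\one_{\{\iota=*\}}\sup_{t\ge4\delta}|X^\star_t-z|\Big\|_2\le C\big(\nu M_2+\varpi(\delta')\big).
\end{equation}

\paragraph{Step 6 - The Follower Decodes It}
The output has size of order $\nu$, which \eqref{eq:step5} is too coarse to resolve. We use the exact equation $\nabla J_1(v^\star)=0$ instead. After time $4\delta$ it gives $v^\star=0$ outside $\mathcal T\times\{\iota=*\}$. On that set it gives
\[
\frac{v^\star_t}{\nu}=\bar e_tX^\star_t-\E_t\int_t^T\Big[-\bar e_sv^\star_s+2\nu\bar e_s^2X^\star_s+\frac{w_s\alpha_s\ell'(\alpha_sX^\star_s+\beta_s)+\gamma_s}{\nu}\Big]ds .
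\]
If we drop the first two terms of the integrand and replace $X^\star$ by $z$, the right side becomes $\Gamma_t$, by \eqref{eq:charge}.

On $\{\iota=*\}$ we have $\bar v=0$ after $4\delta$, as well as $|\bar e|\le M_2$ and $\int_0^Tw_s\,ds\le\nu M_2\le1$. Hence \eqref{eq:step5} bounds the effect of these changes:
\begin{equation}\label{eq:step6}
\big\|\nu^{-1}\one_{(4\delta,T]}v^\star-\one_{\{\iota=*\}}\Gamma\big\|\le CM_2\big(\nu M_2+\varpi(\delta')\big).
\end{equation}
The number $M_2$ does not depend on $\nu$ or $\delta'$, so we can fix these two parameters to make the right side at most $\eps$.

By \eqref{eq:step3} and the choices of $\rho$ and $\varsigma$,
\[
\|\one_{\{\iota=*\}}\Gamma-\Phi(z/\theta)\|\le\eps+M_0\sqrt{(m+1)\rho T}+M_0\sqrt{K\varsigma}\le3\eps .
\]
Adding \eqref{eq:step2} and \eqref{eq:step6} gives a total error of at most $7\eps$, with $c=1/\nu$ and $\tau=4\delta$. This proves (iii).

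\paragraph{Step 7 - Removing the Amplification and the Warm-Up}
For a constant $\bar r\ge0$, let $k_t=c/\sqrt{1+\bar r}$ on $[0,\tau]$ and $k_t=c$ on $(\tau,T]$. Define
\[
p'=\big(b/k,\ \bar r\one_{[0,\tau]},\ ce,\ c^2w,\ \alpha,\ \beta,\ c^2\gamma,\ c^2\pi\big).
\]
The control $kv$ under $p'$ produces the same state as $v$ under $p$. Since $e=0$ on $[0,\tau]$, its cost is exactly $c^2$ times as large. Therefore
\[
U^\star(u,p')=c\,\one_{(\tau,T]}U^\star(u,p)+\frac{c}{\sqrt{1+\bar r}}\,\one_{[0,\tau]}U^\star(u,p).
\]
The last term tends to zero uniformly on $\K$ as $\bar r\to\infty$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:rates}}
We follow the two preceding proofs with explicit parameters. Implied constants do not depend on $\eps$.

\paragraph{The Superposition}
Choose $t^*>0$ so that restriction to $(t^*,T]$ is injective on the span of $\K$. Let $s_1,\dots,s_m$ be a basis of this span, multiplied by $\one_{(t^*,T]}$ and by a small constant. These need not be step processes, but the proof of Theorem~\ref{thm:main} used only that they are predictable, vanish near $0$, and satisfy $\sum_i|s_i|\le\frac12$.

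The derivative of $\tanh$ is bounded below on bounded sets, so for $u,\tilde u\in\K$,
\[
\int_{t^*}^T(u-\tilde u)\cdot(\tanh u-\tanh\tilde u)\,dt\gtrsim\|u-\tilde u\|^2 .
\]
Hence $|y(u)-y(\tilde u)|\gtrsim\|u-\tilde u\|$, and \eqref{eq:mesh} holds with $\Delta\asymp\eps$. We may take $N\asymp\eps^{-1}$ and $Q\asymp\eps^{-2}$.

Take $V^k=F(u^k)\one_{(t_0,T-t_0]}$ with $t_0\asymp\eps^2$. Then $K$ and $M_0$ are bounded, and we may take $\rho\asymp\varsigma\asymp\eps^2$. The $\xi_i$ and $\mathcal E_q$ are deterministic, so \eqref{eq:step1} holds with $\delta=t_0/4$. The solution of \eqref{eq:system} is a function of $\q$, so $\varpi\equiv0$.

\paragraph{The Tariffs}
Here $\ell'(x)=x^+$. Both $(x-a)^+$ and $-(a-x)^+=-(x-a)^++(x-a)$ are tariffs. Consequently a function $A+\sum_lA_l(x-a_l)^+$ with all $|a_l|\le1$ is exactly of the form $h(x)-Bx$, with $|\bar\beta_l|\le1$ and
\[
[h]+|B|\lesssim|A|+\sum_l|A_l|.
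\]
The function $\psi_{q,i}(\cdot/\delta)$ has this form for small $\eps$, with $|A|\le QN^m$ and at most $2N$ kinks, each of size at most $N^{m-1}Q/(\Delta\delta)$. So we may take $\eps_1=0$ and $M_1\asymp\eps^{-m-5}$. By \eqref{eq:code} it suffices to take $\eta\asymp\eps/M_1^2$, which gives $\theta\asymp\eps^{2m+15}$.

Each $\Phi_j(\cdot/\theta)$ is compactly supported and has $O(QN^m)$ kinks of size $O(1/\theta)$. For small $\eps$ they all lie in $[-1,1]$. So we may take $M_2\asymp\eps^{-3m-17}$. By \eqref{eq:step6} it suffices to take $\nu\asymp\eps/M_2^2$, which also satisfies $\nu\le\varsigma/M_2$. Thus $c=1/\nu\lesssim\eps^{-6m-35}$.

\paragraph{The Lower Bound}
Let $\K$ be the unit ball of an $m$-dimensional space of step functions supported in $[0,T/2]$, placed in the first input coordinate, and let $F=S$. By comparing volumes, $\K$ contains at least $(8\eps)^{-m}$ points with mutual distances greater than $8\eps$. Theorem~\ref{thm:obstruction}(iii) with $n=1$ gives
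\[
(8\eps)^{-m}\le2(1+Cc/\eps),
\]
with the same $C$ for all the prompts under consideration. For small $\eps$ this forces $c\gtrsim\eps^{1-m}$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Suppose that uniformly bounded prompts $p^k$ converge to $p$ in $dt\otimes\mathbb P$-measure. By \eqref{eq:grad} and dominated convergence, the gradient for $p^k$ at the point $U^\star(u,p)$ tends to zero. By \eqref{eq:residual}, $U^\star(u,p^k)\to U^\star(u,p)$, and by \eqref{eq:lip} the convergence is uniform on $\K$. It is therefore enough to approximate a prompt $p$ in measure by processes $P(t,\Xi_t)$, with $P$ taking values in a fixed compact box of admissible values that contains the range of $p$.

By the density of step processes and martingale convergence, we may assume that $p$ has the following form. There are a grid $0=t_0<\dots<t_K=T$ and a labelling $\operatorname{lab}:\R^d\to\{0,\dots,N-1\}$ of a finite partition into rectangles. On $(t_j,t_{j+1}]$ the process $p$ is a function of $\operatorname{lab}(W_{t_1}),\dots,\operatorname{lab}(W_{t_j})$.

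Let $\operatorname{lab}'$ be bounded, Lipschitz, and equal to $\operatorname{lab}$ outside a thin neighbourhood of the boundaries of the rectangles. If this neighbourhood and $\varsigma>0$ are small, then with probability as close to one as we wish,
\[
\operatorname{lab}'(W_t)=\operatorname{lab}(W_{t_j})\qquad\text{for all }t\in[t_j,t_j+\varsigma]\text{ and }1\le j<K.
\]
Let $\phi_j$ be a Lipschitz probability density supported in $[t_j,t_j+\varsigma]$, and put
\[
\chi(t,y)=\sum_{j=1}^{K-1}N^j\phi_j(t)\operatorname{lab}'(y).
\]
On the event above, $\Xi_t=\sum_{1\le i\le j}N^i\operatorname{lab}(W_{t_i})$ for $t\in[t_j+\varsigma,t_{j+1}]$. The digits of this integer determine $p_t$.

Thus $p_t=P(t,\Xi_t)$ outside a set of small measure, for a function $P$ that is constant on each of finitely many disjoint segments $[t_j+\varsigma,t_{j+1}]\times\{k\}$. Such a function is Lipschitz. Extend it to a Lipschitz function on $[0,T]\times\R$ and project its values onto the box.
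\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Statement (i) follows from Theorem~\ref{thm:main}(ii) and the triangle inequality. For (ii), apply Theorem~\ref{thm:main}(ii) to $F(u)_t=\phi(u)/T$. Then $J_0(F(u))=\phi(u)$, and $J_0$ is $\sqrt T$-Lipschitz.
\end{proof}

\end{document}
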